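\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}

\title{Large Global Volatility Matrix Analysis Based on Factor Loadings: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Choi and Kim for the Structured-POET estimator, and we correct one of its three claims. We take the ranks as known and the threshold constant as sufficiently large. We read their model as requiring that the global factors be pervasive on each continent and that the intercontinental rank restriction cover the synchronized correlations. Under these conditions, we recover their elementwise and relative Frobenius norm rates, with smaller weak-factor exponents. We recover their rate for the inverse when the angle between the global and national loading spaces stays away from zero. The original theorem has no condition on this angle, and we show that without one its rate for the inverse is false for every estimator.

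\medskip
\noindent\textbf{Key words:} Minimax lower bound, multi-level factor model, POET, precision matrix, two-to-infinity norm.
\end{abstract}

\section{Introduction}

Factor models make large volatility matrices estimable by separating a low-rank common component from a sparse remainder. The POET procedure of Fan et al.\ (2013) estimates the former by principal component analysis (PCA) and the latter by thresholding. For markets with both global and national factors, Choi and Kim (2023a) introduced Double-POET, which adds a second PCA inside each country. To handle different closing times, Choi and Kim (2023b), henceforth CK, proposed Structured-POET. It joins continental Double-POET estimates through low-rank approximations of lower-frequency correlations, and then applies PCA a third time. Their main result, Theorem 3.1, gives rates in the elementwise norm, in the relative Frobenius norm, and in the operator norm for the inverse.

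Such estimators are usually studied through eigenvector perturbation. For example, the analysis of Double-POET bounds the individual eigenvalues and eigenvectors at each factor level, using the $\ell_\infty$ perturbation theorem of Fan et al.\ (2018). Cape et al.\ (2019, Theorem 4.2) obtained a cleaner row-wise bound for eigenspaces, which is the closest antecedent of our Lemma \ref{pca}. On the other hand, the econometric literature often works directly with the equation that defines the principal components (Bai, 2003), and Bai and Ng (2023) shortened that approach by taking matrix norms in the equation. We combine their identity with the row-wise norm of Cape et al.\ (2019).

This paper analyzes Structured-POET through its loading matrices. One inequality, proved in a few lines, covers all three applications of PCA, and no population eigenvector appears. The inequality needs only the row sums of the input error. Hence the intercontinental blocks require no entrywise analysis of singular vectors, and the Eckart--Young theorem suffices. Finally, we view the inverse as a corner of an orthogonal projection, which treats both factor levels at once. The only earlier proof we know of is in the online supplement to CK. We were unable to examine it, so our comparison of techniques is with the Double-POET analysis, which concerns the first step of the estimator alone.

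The theorem of CK cannot be proved exactly as printed. We make its pervasiveness and rank conditions precise in Remark \ref{reading}, and then obtain the elementwise and relative Frobenius norm rates in full. For the inverse, our bound contains a factor determined by the angle between the two loading spaces, and it implies the rate of CK when this angle is bounded away from zero. Theorem \ref{lower} shows that, under the hypotheses of CK alone, no estimator of the inverse need be consistent.

Section \ref{model} recalls the model and the estimator, Section \ref{asymp} states the results, and Section \ref{concl} concludes. Appendix \ref{app} contains the proofs.

\section{Model Setup and Estimation Procedure}\label{model}

We write $\|A\|$, $\|A\|_F$, and $\|A\|_{\max}$ for the operator, Frobenius, and elementwise norms. The largest absolute column sum and row sum are $\|A\|_1$ and $\|A\|_\infty$, and the largest Euclidean norm of a row is $\|A\|_{2,\infty}$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$ free of $p$ and $T$. For a symmetric matrix $M$, let $\lambda_j(M)$ be its $j$th largest eigenvalue. If $\lambda_j(M)\ge0$, we put
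\[
\PC_j(M)=V\Gamma^{1/2},\qquad \Gamma=\diag(\lambda_1(M),\dots,\lambda_j(M)),
\]
where the columns of $V$ are corresponding orthonormal eigenvectors.

\subsection{Multi-Level Factor Model}

There are $p$ assets in $L$ countries, and country $l$ has $p_l$ assets. The countries are grouped into a fixed number $S$ of continents. Returns follow $y_t=BG_t+\Lambda F_t+u_t$, where $G_t$, $F_t$, and $u_t$ are mutually uncorrelated and both factor vectors have identity covariance. Thus
\[
\Sigma=BB'+\Lambda\Lambda'+\Sigma_u .
\]
Here $B$ is $p\times k$, and $\Lambda=\diag(\Lambda^1,\dots,\Lambda^L)$ has blocks of size $p_l\times r_l$, with $k$ and all $r_l$ bounded. The sparsity of $\Sigma_u=(\sigma_{u,ij})$ is measured by $m_p=\max_i\sum_j|\sigma_{u,ij}|^q$, where $q\in[0,1)$ and $0^0=0$. Subscripts $s$ and $v$ select the rows or blocks that belong to continents.

Let $D$ be the diagonal part of $\Sigma$, so that $R_0=D^{-1/2}\Sigma D^{-1/2}$ is the synchronized correlation matrix. Continent $s$ closes at time $\delta_s\in[0,1)$. Returns over windows of $d=T^{1-\alpha}$ days, $\alpha\in(0,1)$, have correlation matrix $R_h$. It agrees with $R_0$ within continents, and its $(s,v)$ block is affected by the relative lag $h=|\delta_s-\delta_v|/d$.

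\subsection{Structured-POET Procedure}

Let $\wh\Sigma_{ss}$ be the sample covariance matrix of the $T$ daily returns on continent $s$. Let $\wh D$ be the diagonal matrix of all daily sample variances, and let $\wh R_h$ be the sample correlation matrix of the $d$-day returns. Given $k$, $r_l$, and $k^*_{sv}=\rank(R_{h,sv})$, the estimator of CK can be written as follows.

\begin{enumerate}
\item (Double-POET.) On each continent, compute $\widetilde B_s=\PC_k(\wh\Sigma_{ss})$. Apply $\PC_{r_l}$ to the block of $\wh\Sigma_{ss}-\widetilde B_s\widetilde B_s'$ for country $l$ to obtain $\wh\Lambda^l$. Put $\wh\Lambda=\diag(\wh\Lambda^1,\dots,\wh\Lambda^L)$ and
\[
\wh U=(\wh u_{ij})=\diag_{s\le S}\big(\wh\Sigma_{ss}-\widetilde B_s\widetilde B_s'\big)-\wh\Lambda\wh\Lambda'.
\]
The matrix $\wh\Sigma_u$ keeps the diagonal of $\wh U$ and has off-diagonal entries $s_{ij}(\wh u_{ij})1\{|\wh u_{ij}|\ge\tau_{ij}\}$. Here $\tau_{ij}=\tau(\wh u_{ii}\wh u_{jj})^{1/2}$, and the shrinkage rule satisfies $|s_{ij}(x)-x|\le\tau_{ij}$.

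\item For $s\ne v$, let $\wh\Theta_{sv}=\wh\Theta_{vs}'$ be the singular value decomposition of $\wh R_{h,sv}$ truncated at rank $k^*_{sv}$.

\item Let $\widetilde\Sigma_g$ have diagonal blocks $\widetilde B_s\widetilde B_s'$ and off-diagonal blocks $\wh D_s^{1/2}\wh\Theta_{sv}\wh D_v^{1/2}$. With $\wh B=\PC_k(\widetilde\Sigma_g)$, set
\[
\wh\Sigma^{\mathcal S}=\wh B\wh B'+\wh\Lambda\wh\Lambda'+\wh\Sigma_u .
\]
\end{enumerate}
CK define $\wh D$ from the diagonal of the Double-POET estimates. This is the same matrix, because the diagonal is not thresholded.

\section{Asymptotic Properties}\label{asymp}

We let $p,T\to\infty$ under the following conditions.

\begin{assum}\label{ass} ~
\begin{itemize}
\item[(i)] The entries of $B$ and $\Lambda$ are bounded. For constants $c,a_1,a_2\in(0,1]$, uniformly in $s$ and $l$,
\[
p_l\asymp p^c,\qquad \lambda_{\min}(B_s'B_s)\gtrsim p^{a_1},\qquad \lambda_{\min}(\Lambda^{l\prime}\Lambda^l)\gtrsim p^{ca_2}.
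\]
\item[(ii)] The eigenvalues of $\Sigma_u$ are bounded away from zero and infinity, and $\|\Sigma_u\|_1\lesssim m_p$.
\item[(iii)] For some $\beta>0$ and all $s\ne v$, $\|R_{h,sv}-R_{0,sv}\|_{\max}\lesssim h^\beta$, and both $R_{h,sv}$ and $R_{0,sv}$ have rank at most $k$.
\item[(iv)] $\|\wh R_h-R_h\|_{\max}=O_P(\sqrt{\log p/T^\alpha})$ and $\max_s\|\wh\Sigma_{ss}-\Sigma_{ss}\|_{\max}=O_P(\sqrt{\log p/T})$.
\end{itemize}
\end{assum}

\begin{remark}\label{reading}
These conditions come from Section 2 and Assumption 3.1 of CK, with two points made explicit.

First, CK state pervasiveness for $B$ but apply Double-POET to each continent, which requires it for each $B_s$. The condition on $B$ alone is insufficient. For example, take two equal continents with countries of size $n$, $k=r_l=1$, $\Sigma_u=I$, $B_1=\one$, and $B_2=0$. Let $\Lambda^l=\one$, except for one country of the second continent, where $\Lambda^l=2\cdot\one$. Even with exact inputs, the first step treats this national factor as global and the third step discards it. The variances in that country equal $5$ but are estimated as $1-1/n$.

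Second, we take the rank restriction to include $h=0$. This follows by letting $h\to0$ if the restriction is imposed for every window length. It is also automatic if $\Sigma_u$ has no intercontinental entries, although we allow such entries. Remark \ref{window} covers the case where the rank is restricted only at the window in use.
\end{remark}

To display the rates, define
\begin{gather*}
\kappa_1=p^{1-a_1},\qquad \kappa_2=p^{c(1-a_2)},\qquad
\zeta=\sqrt{\frac{\log p}{T}}+\frac1{p^{1-c}},\\
\eta=\sqrt{\frac{\log p}{T^\alpha}}+\frac1{T^{(1-\alpha)\beta}}+\frac1{p^{1-c}},\qquad
\omega_T=\kappa_2^{5/2}\Big(\kappa_1^{5/2}\zeta+\frac{m_p}{p^c}\Big).
\end{gather*}
The last quantity is exactly the $\omega_T$ of CK. Let $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. Let $\vartheta_p\in[0,\pi/2]$ be the smallest angle between the column spaces of $B$ and $\Lambda$, and put
\[
\chi_p=\min\{1/\sin\vartheta_p,\ p^{c/2}\}.
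\]

As for Double-POET, the threshold is $\tau=C_\tau\omega_T$. The customary requirement that $C_\tau$ be sufficiently large has the following meaning. Let $\mathcal E_K$ be the event that both errors in Assumption \ref{ass}(iv) are at most $K$ times their rates. For every constant $C_\tau\ge C(K)$, the bounds below hold deterministically on $\mathcal E_K$ for large $p$ and $T$. If $P(\mathcal E_K)\to1$ for some $K$, one choice of $C_\tau$ serves for all confidence levels. Otherwise, $C_\tau$ depends on the level, as does the constant in $O_P$.

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} holds, $m_p\omega_T^{1-q}=o(1)$, and $C_\tau$ is sufficiently large. Then
\begin{align}
\|\wh\Sigma^{\mathcal S}-\Sigma\|_{\max}&=O_P\big(\omega_T+\kappa_1^{7/2}\eta\big),\label{max}\\
\|(\wh\Sigma^{\mathcal S})^{-1}-\Sigma^{-1}\|&=O_P\big(m_p\omega_T^{1-q}+\chi_p(\omega_T+\kappa_1^{7/2}\eta)\big),\label{inv}\\
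\|\wh\Sigma^{\mathcal S}-\Sigma\|_\Sigma&=O_P\big(m_p\omega_T^{1-q}+\kappa_1^3\eta+\sqrt p\,(\kappa_1^6\eta^2+m_p^2p^{-2c})\big).\label{fro}
\end{align}
\end{thm}

\begin{remark}
In this notation, the three rates stated by CK are, in the same order,
\begin{gather*}
\omega_T+\kappa_1^5\eta,\qquad m_p\omega_T^{1-q}+\kappa_2^{1/2}\omega_T+\kappa_1^{11/2}\eta,\\
m_p\omega_T^{1-q}+\kappa_1^{7/2}\eta+\sqrt p\,(\kappa_1^{10}\eta^2+\kappa_2^5m_p^2p^{-2c}).
\end{gather*}
Since $\kappa_1,\kappa_2\ge1$, the bounds \eqref{max} and \eqref{fro} imply the first and third, and \eqref{inv} implies the second when $\chi_p=O(1)$. We need neither distinct eigenvalues nor the condition $a_1,a_2>3/4$ that CK impose for the third rate.
\end{remark}

Consider strong factors ($a_1=a_2=1$), with $q=0$ and $m_p=O(1)$. Then \eqref{inv} becomes $O_P(\chi_p(\eta+p^{-c}))$, whereas CK state $O_P(\eta+p^{-c})$. The next theorem shows that the latter can fail as soon as $\chi_p$ grows like a power of $p$, however small.

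\begin{thm}\label{lower}
Fix $\gamma\in(0,1/4]$. Let $p=n^2$ with $n$ even, and let $T=\lfloor p^{\gamma/2}\rfloor^2$. There are finite families $\mathcal P_p$ of Gaussian models with
\[
S=2,\quad k=r_l=a_1=a_2=\beta=m_p=1,\quad q=0,\quad c=\alpha=\tfrac12,\quad \chi_p\asymp p^\gamma,
\]
which satisfy Assumption \ref{ass} and all hypotheses of Theorem 3.1 of CK with common constants, such that
\[
\inf_{\wh\Omega}\max_{P\in\mathcal P_p}P\big(\|\wh\Omega-\Sigma^{-1}\|\ge1/4\big)\to1 .
\]
The infimum is over all estimators based on $y_1,\dots,y_T$.
\end{thm}

For these models, the rate of CK for the inverse tends to zero. Choosing the least favorable member of $\mathcal P_p$ for each $p$ therefore contradicts that claim.

\section{Conclusion}\label{concl}

We derived the Structured-POET rates under Assumption \ref{ass} by applying one inequality for loading matrices three times. The covariance matrix bounds do not depend on the relative position of the global and national loadings, but the bound for the inverse does. When the two loading spaces nearly meet, their small difference creates a weak factor that can matter for the inverse and yet be impossible to learn from the data. We have not determined the optimal weak-factor exponents.

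\appendix
\section{Appendix}\label{app}

\subsection{Related Lemmas}

We use the elementary inequalities $\|A\|^2\le\|A\|_1\|A\|_\infty$,
\[
\|AX\|_{2,\infty}\le\|A\|_{2,\infty}\|X\|,\qquad \|AX\|_{2,\infty}\le\|A\|_\infty\|X\|_{2,\infty},
\]
and
\begin{equation}\label{prod}
\|\wh X\wh X'-XX'\|_{\max}\le(\|X\|_{2,\infty}+\|\wh X\|_{2,\infty})\|\wh X-X\|_{2,\infty}.
\end{equation}

\begin{lem}\label{pca}
Let $M=XX'+E$ be symmetric, where $X$ has $j$ columns and $\lambda=\lambda_j(M)>0$. Put $\wh X=\PC_j(M)$ and $\theta=\|E\|_\infty/\lambda$. There is an orthogonal matrix $O$ such that
\begin{itemize}
\item[(a)] $\|\wh X-XO\|_{2,\infty}\le\theta(\|X\|_{2,\infty}+\|\wh X\|_{2,\infty})$;
\item[(b)] $\|\wh X-XO\|\le4\|E\|/\sqrt\lambda$, provided that $\theta\le3/4$.
\end{itemize}
Moreover, $\|\wh X\|_{2,\infty}\le\|M\|_{2,\infty}/\sqrt\lambda$.
\end{lem}

\begin{proof}
Write $\wh X=V\Gamma^{1/2}$ and $W=V\Gamma^{-1/2}=\wh X\Gamma^{-1}$. Then $\wh X=MW$, which gives the last claim, and $W'MW=I$. Take a polar decomposition $X'W=OH$ with $H\succeq0$. The two identities become
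\[
\wh X=XOH+EW,\qquad H^2=I-W'EW.
\]
Hence $H-I=-W'EW(I+H)^{-1}$ has norm at most $\theta$, and (a) follows from
\[
\wh X-XO=XO(H-I)+E\wh X\Gamma^{-1}.
\]
For (b), use $\wh XW'=VV'$ to write
\[
(\wh X-XO)H=EW+\wh X(H-I)=EW-VV'EW(I+H)^{-1}.
\]
The right side has norm at most $2\|E\|/\sqrt\lambda$, and $H^2\succeq I/4$.
\end{proof}

The next lemma is needed only when $\Sigma_u$ has intercontinental entries. It rests on the classical skeleton, or Nystr\"om, identity for a low-rank matrix.

\begin{lem}\label{cross}
Let $X$ and $Y$ have $k$ columns and rows of bounded norm, with $X'X,Y'Y\succeq\mu I$ and $\mu>0$. If $M=XY'+N$ has rank at most $k$ and $t=(\|N\|_1+\|N\|_\infty)/\mu\le1/2$, then $\|N\|_{\max}\lesssim t$.
\end{lem}

\begin{proof}
Put $V=X(X'X)^{-1}$, $W=Y(Y'Y)^{-1}$, and $A=V'MW=I+V'NW$. Then $\|A-I\|\le t$, so $A$ is invertible and the $k$ columns of $MW$ span those of $M$. Writing $M=MWC$ and multiplying by $V'$ gives $C=A^{-1}V'M$. Thus
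\[
M=(X+NW)A^{-1}(Y+N'V)'.
\]
The rows of $V$ and $W$ have norm $O(1/\mu)$, so those of $NW$ and $N'V$ have norm $O(t)$. Since $\|A^{-1}-I\|\le2t$, every entry of $M-XY'$ is $O(t)$.
\end{proof}

The last lemma uses the idea of comparing operators through their graphs (Kato, 1966, Chapter IV).

\begin{lem}\label{graph}
For any matrices $Z$ and $\wh Z$ of the same size,
\[
\|(I+\wh Z\wh Z')^{-1}-(I+ZZ')^{-1}\|\le\sup_{x\ne0}\frac{\|(\wh Z-Z)x\|}{(\|Zx\|^2+\|x\|^2)^{1/2}} .
\]
\end{lem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace $\{(Zx,x)\}$, and define $\wh\Pi$ from $\wh Z$ in the same way. The upper left block of $\Pi$ is $Z(I+Z'Z)^{-1}Z'=I-(I+ZZ')^{-1}$. So the left side is at most $\|\wh\Pi-\Pi\|$. For orthogonal projections of equal rank, this norm equals $\|(I-\wh\Pi)\Pi\|$ (Golub and Van Loan, 2013, Theorem 2.5.1). Finally, $(Zx,x)$ is at distance $\|(\wh Z-Z)x\|$ from $(\wh Zx,x)$, which lies in the range of $\wh\Pi$.
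\end{proof}

\subsection{Proof of Theorem \ref{main}}

We work on $\mathcal E_K$ with $p$ and $T$ large. Assumption \ref{ass}(ii) gives $m_p\gtrsim1$, so $\omega_T\to0$ and $\omega_T\lesssim m_p\omega_T^{1-q}$. Put $\varepsilon=\kappa_1\zeta+m_pp^{-c}$. The definitions then give
\begin{equation}\label{book}
\kappa_2\varepsilon\le\omega_T,\qquad m_p\le p^c,\qquad \kappa_2^2\le p^{1-c},\qquad \zeta\le\eta .
\end{equation}
The diagonal entries of $D$ and $\wh D$ are of order one and differ by $O(\zeta)$. Rotating the columns of $\widetilde B_s$, $\wh\Lambda^l$, or $\wh B$ does not change the estimator, so we take $O=I$ whenever we apply Lemma \ref{pca}.

\medskip\noindent\emph{Step 1: Continental and national loadings.}
Removing principal components from a positive semidefinite matrix leaves it positive semidefinite. Hence the squared row norms of $\widetilde B_s$ and $\wh\Lambda$ are at most the sample variances, and are bounded.

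We have $\|\wh\Sigma_{ss}-B_sB_s'\|_\infty\lesssim p\sqrt{\log p/T}+p^c+m_p\lesssim p\zeta=o(p^{a_1})$. Weyl's inequality, Lemma \ref{pca}(a), and \eqref{prod} yield
\begin{equation}\label{cont}
\lambda_k(\widetilde B_s\widetilde B_s')\gtrsim p^{a_1},\qquad \|\widetilde B_s\widetilde B_s'-B_sB_s'\|_{\max}\lesssim\kappa_1\zeta .
\end{equation}
The residual block of country $l$ is therefore $\Lambda^l\Lambda^{l\prime}+E$, with $\|E\|_\infty\lesssim p^c\kappa_1\zeta+m_p=p^c\varepsilon=o(p^{ca_2})$. Its $r_l$th eigenvalue is $\gtrsim p^{ca_2}$ by Weyl's inequality, so Lemma \ref{pca} applies with $\theta\lesssim\kappa_2\varepsilon$, uniformly in $l$. Since $\wh\Lambda-\Lambda$ is block diagonal,
\begin{equation}\label{loc}
\|\wh\Lambda-\Lambda\|_{2,\infty}\lesssim\omega_T,\qquad
\|\wh\Lambda-\Lambda\|\lesssim(p^c\kappa_2)^{1/2}\varepsilon\le p^{ca_2/2}\omega_T .
\end{equation}

\medskip\noindent\emph{Step 2: Idiosyncratic component.}
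For $s\ne v$, the matrix $\Sigma_{sv}=B_sB_v'+\Sigma_{u,sv}$ has rank at most $k$. Lemma \ref{cross} gives
\begin{equation}\label{off}
\|\Sigma_{u,sv}\|_{\max}\lesssim m_p/p^{a_1}\le\kappa_1\zeta .
\end{equation}
By \eqref{prod} and \eqref{cont}--\eqref{off}, $\|\wh U-\Sigma_u\|_{\max}\le C_0\omega_T$, with $C_0$ free of $C_\tau$. In particular, $\wh u_{ii}\asymp1$, and a large $C_\tau$ ensures $2C_0\omega_T\le\tau_{ij}\lesssim\omega_T$.

We now argue as in Bickel and Levina (2008) and Rothman et al.\ (2009). An entry with $|\sigma_{u,ij}|<C_0\omega_T$ is off the diagonal and is estimated by zero. Every other entry is estimated with error $O(\omega_T)$. Each error is thus $\lesssim\min\{\omega_T,|\sigma_{u,ij}|\}\le\omega_T^{1-q}|\sigma_{u,ij}|^q$. Summing along rows, we obtain
\begin{equation}\label{idio}
\|\wh\Sigma_u-\Sigma_u\|_{\max}\lesssim\omega_T,\qquad \|\wh\Sigma_u-\Sigma_u\|\lesssim m_p\omega_T^{1-q}=o(1).
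\end{equation}

\medskip\noindent\emph{Step 3: Global loadings.}
Fix $s\ne v$, and put $M=\wh R_{h,sv}$, $X=\wh D_s^{-1/2}B_s$, and $Y=\wh D_v^{-1/2}B_v$. By Assumption \ref{ass}(iii)--(iv) and \eqref{off}, $E=M-XY'$ satisfies $\|E\|_{\max}\lesssim\kappa_1\eta$. Write $\wh\Theta_{sv}=MQ$, where $Q$ projects onto the retained right singular vectors. Since $R_{h,sv}$ has rank $k^*_{sv}$, the Eckart--Young theorem gives $\|M(I-Q)\|\le\|M-R_{h,sv}\|\lesssim p\eta$. Therefore,
\[
\|Y'(I-Q)\|\lesssim p^{-a_1/2}\|XY'(I-Q)\|\le p^{-a_1/2}\big(\|M(I-Q)\|+\|E\|\big)\lesssim\sqrt p\,\kappa_1^{3/2}\eta .
\]
The rows of $\wh\Theta_{sv}-XY'=EQ-XY'(I-Q)$ thus have norm $O(\sqrt p\,\kappa_1^{3/2}\eta)$. Undoing the scaling, applying the Cauchy--Schwarz inequality, and using \eqref{cont} for the diagonal blocks, we find
\[
\|\widetilde\Sigma_g-BB'\|_\infty\lesssim p\kappa_1^{3/2}\eta .
\]

Since $\widetilde B_1\widetilde B_1'$ is a principal submatrix of $\widetilde\Sigma_g$, interlacing and \eqref{cont} give $\lambda_k(\widetilde\Sigma_g)\gtrsim p^{a_1}$, whether or not $\eta$ is small. Also, $\|\widetilde\Sigma_g\|_{2,\infty}\lesssim\sqrt p$, because its diagonal blocks have bounded entries and $\|MQ\|_{2,\infty}\le\|M\|_{2,\infty}\le\sqrt p$. Lemma \ref{pca}, with $\theta\lesssim\kappa_1^{5/2}\eta$, now yields
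\begin{equation}\label{glob}
\|\wh B\|_{2,\infty}\lesssim\kappa_1^{1/2},\qquad \|\wh B-B\|_{2,\infty}\lesssim\kappa_1^3\eta .
\end{equation}

\medskip\noindent\emph{Step 4: The three norms.}
The bound \eqref{max} follows from \eqref{prod}, \eqref{loc}, \eqref{idio}, and \eqref{glob}.

For \eqref{fro}, we expand as in Fan et al.\ (2013). Let $X$ be $B$ or $\Lambda$, and let $\Delta=\wh X-X$, so that $\wh X\wh X'-XX'=X\Delta'+\Delta X'+\Delta\Delta'$. Since $\|\Sigma^{-1/2}X\|\le1$ and $\|\Sigma^{-1}\|\lesssim1$,
\[
\|\wh X\wh X'-XX'\|_\Sigma\lesssim\|\Delta\|_{2,\infty}+\big(\rank(\Delta)/p\big)^{1/2}\|\Delta\|^2 .
\]
For $X=B$, this is $O(\kappa_1^3\eta+\sqrt p\,\kappa_1^6\eta^2)$ by \eqref{glob}. For $X=\Lambda$, the rank is $O(p^{1-c})$, so \eqref{loc} and \eqref{book} bound it by a multiple of
\[
\omega_T+p^{c/2}\kappa_2\varepsilon^2\le\omega_T+\sqrt p\,\varepsilon^2\lesssim\omega_T+\sqrt p\,(\kappa_1^2\eta^2+m_p^2p^{-2c}).
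\]
Adding $\|\wh\Sigma_u-\Sigma_u\|_\Sigma\lesssim\|\wh\Sigma_u-\Sigma_u\|$ proves \eqref{fro}.

For \eqref{inv}, let $Z=(B,\Lambda)$ and $\wh Z=(\wh B,\wh\Lambda)$. By \eqref{idio}, the eigenvalues of both $\wh\Sigma^{\mathcal S}$ and $\Sigma_u+\wh Z\wh Z'$ are bounded away from zero, so their inverses differ by $O(m_p\omega_T^{1-q})$. Apply Lemma \ref{graph} to $\Sigma_u^{-1/2}Z$ and $\Sigma_u^{-1/2}\wh Z$. By Assumption \ref{ass}(ii),
\[
\|(\Sigma_u+\wh Z\wh Z')^{-1}-\Sigma^{-1}\|\lesssim\sup_{x\ne0}\frac{\|(\wh Z-Z)x\|}{\|Zx\|+\|x\|}.
\]
Split $x=(g,f)$, so that $Zx=Bg+\Lambda f$. Since $\|g\|\lesssim p^{-a_1/2}\|Bg\|$ and $\|f\|\lesssim p^{-ca_2/2}\|\Lambda f\|$, the bounds \eqref{glob} and \eqref{loc} give
\[
\|(\wh Z-Z)x\|\lesssim\kappa_1^{7/2}\eta\,\|Bg\|+\omega_T\|\Lambda f\|.
\]
By the definition of $\vartheta_p$, $\|Zx\|\ge\sin\vartheta_p\max\{\|Bg\|,\|\Lambda f\|\}$. In addition, $\|\Lambda f\|\lesssim p^{c/2}\|x\|$ and $\|Bg\|\le\|Zx\|+\|\Lambda f\|$. Hence $\|Bg\|+\|\Lambda f\|\lesssim\chi_p(\|Zx\|+\|x\|)$, which proves \eqref{inv}. \qed

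\begin{remark}\label{window}
Suppose that only $R_{h,sv}$, at the window in use, is known to have rank at most $k$. Apply Lemma \ref{cross} to $M=D_s^{1/2}R_{h,sv}D_v^{1/2}$, for which $t\lesssim\kappa_1(\zeta+d^{-\beta})$. Its conclusion is trivial if $t>1/2$, since all entries are bounded. This replaces \eqref{off} by $\|\Sigma_{u,sv}\|_{\max}\lesssim\kappa_1(\zeta+d^{-\beta})\lesssim\kappa_1\eta$, which suffices for Step 3. Step 2 is unchanged within continents, and the entries of $\Sigma_{u,sv}$ are estimated by zero. Thus \eqref{max} still holds, and \eqref{inv} and \eqref{fro} hold with the additional term $m_p(\kappa_1d^{-\beta})^{1-q}$.
\end{remark}

\subsection{Proof of Theorem \ref{lower}}

Take $n$ countries of $n$ assets each, divided equally between two continents. Let $\Lambda^l=\one_n$ and $\Sigma_u=I$. Consider vectors $z\in\{-1,1\}^p$ with $z_{2i}=-z_{2i-1}$ for all $i$, so that $\Lambda'z=0$. For two independent uniform draws $z$ and $w$ of this form, Hoeffding's inequality gives $P(|z'w|>p/2)\le2e^{-p/16}$. By a union bound, for large $p$ there is a set $\mathcal Z$ of at least $e^{p/40}$ such vectors with $|z'w|\le p/2$ for all distinct $z,w\in\mathcal Z$.

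For $z\in\mathcal Z$, let the global loading be $B(z)=\one_p+\rho z$, where $\rho=3p^{-\gamma}$. Let all factors and errors be independent standard normal variables, and denote the covariance matrix by $\Sigma_z$. Prices move only at integer times, so the closing times are immaterial and $R_h=R_0$. The loadings are bounded, the factors are strong on both continents, and the intercontinental block has rank one. Assumption \ref{ass}(iv) holds uniformly in $z$ by Bernstein's inequality and a union bound, since the variances are of order one and $\log p=o(T^{1/2})$. Also, $\omega_T\to0$, and the restrictions of CK on $a_1$, $a_2$, $c$, and $m_p$ hold for the stated values. Finally, $\sin\vartheta_p=\rho/\sqrt{1+\rho^2}$, so $\chi_p\asymp p^\gamma$.

We first separate the inverses. With $Z=(B(z),\Lambda)$, we have $\rho z=Z(1,-\one_n')'$ and $Z'\Sigma_z^{-1}Z\preceq I$. Since $\rho^2\ge9/n$,
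\[
z'\Sigma_z^{-1}z\le(n+1)/\rho^2\le p/4 .
\]
For $w\ne z$ in $\mathcal Z$, $\Sigma_w^{-1}$ is positive definite and acts as the identity on the orthogonal complement of $w$ and the columns of $\Lambda$. Hence
\[
z'\Sigma_w^{-1}z\ge p-(z'w)^2/p\ge3p/4 .
\]
It follows that $\|\Sigma_z^{-1}-\Sigma_w^{-1}\|\ge1/2$. An estimate with error below $1/4$ therefore identifies $z$.

Next, revealing the factors can only increase the Kullback--Leibler divergence. So the divergence between the laws of the sample under $z$ and $w$ is at most
\[
\tfrac T2\|B(z)-B(w)\|^2\le2T\rho^2p\le18p^{1-\gamma}.
\]
Fano's inequality (Yu, 1997) states that, among $N$ laws with pairwise divergences at most $A$, every test has maximal error probability at least $1-(A+\log2)/\log N$. Here this is at least $1-40(18p^{1-\gamma}+\log2)/p$, which tends to one. \qed

\end{document}
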